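# POLYNOMIAL REGRESSION IN DERIVATIVE FREE OPTIMIZATION: ERROR BOUNDS TIGHT UP TO LOGARITHMS ON EVERY POISED SET, AND SHARP POISEDNESS CONSTANTS FOR $n\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conn, Scheinberg, and Vicente related the Λ–poisedness of a set of $p_1$ points in $\mathbb R^n$ to the conditioning of the regression matrix, and used it to bound the errors of linear and quadratic least squares models. We improve both results, for models of any fixed degree $d$ and functions with a Lipschitz continuous $d$-th derivative on a Euclidean ball.

For $n\ge3$ we find the best possible coefficient of $\sqrt{p_1}\Lambda$ in the error bounds. It is independent of $n$ and is approached as $p_1\to\infty$. We also show that the gap between Λ and the norm of the pseudoinverse has order $n^{(d-1)/2}$, and that no basis gives a smaller order.

We then replace Λ by an explicit finite sum of localized moments. On every poised set, at every point, and for each derivative of order at most $d$, the resulting bound is within a factor $C(\log p_1)^{d+1}$ of the true worst case error, where $C$ depends only on $d$.

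**Keywords:** Polynomial regression, error estimates, poisedness, Markov's inequality, derivative free optimization.

**AMS Subject Classification:** 41A44, 65D05, 90C56.

## 1. Introduction

Model based derivative free methods replace the Taylor polynomial of the objective function by a polynomial fitted to sampled values. Their convergence theory needs the fitted model to obey Taylor-like error bounds. The constants in these bounds enter the complexity estimates, so their dependence on the dimension and on the sample set matters.

For least squares regression, this dependence was studied by Conn, Scheinberg, and Vicente [10]. Let $p_1$ be the number of points, $q_1$ the number of basis polynomials, and Λ a bound on the Euclidean norm of the vector of Lagrange polynomials. Theorem 2.1 of [10] compares Λ with the norm of the pseudoinverse of the regression matrix, losing a factor $\sqrt{q_1}$ in one direction and a factor θ in the other. Theorem 3.2 of [10] bounds the errors of quadratic models by multiples of $\sqrt{p_1q_1}\Lambda$.

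Our first goal is to find the best constants in these theorems. The table gives the quadratic case. Each entry of its last column is optimal for every $n\ge3$.

| | [10, 11] | This paper |
|---|---|---|
| Coefficient of $\sqrt{p_1}\Lambda$, function error | $\frac{6+9\sqrt2}{2}\sqrt{q_1}$ | $1/6$ |
| Coefficient of $\sqrt{p_1}\Lambda$, gradient error | $\frac{3+3\sqrt2}{2}\sqrt{q_1}$ | $2/3$ |
| Coefficient of $\sqrt{p_1}\Lambda$, Hessian error | $\frac{3\sqrt2}{2}\sqrt{q_1}$ | $2/3$ |
| θ | $4\sqrt{q_1}$ | $\sqrt{16n+1}$ |

Even with optimal constants, a bound in terms of Λ can be arbitrarily far from the error on a given set. The same holds for the bounds of Ciarlet and Raviart [9] and of Powell [19], which add up absolute values of Lagrange polynomials. All of them ignore cancellation between the Taylor remainders at nearby points. For triangles, this effect is familiar from the maximum angle condition [1].

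Our second goal is a bound that accounts for such cancellation. Theorem 3.4 gives a closed formula that bounds the error and overestimates its worst case by at most $C(\log p_1)^{d+1}$. This holds for every poised set, with $C$ independent of $n$, of Λ, and of the separation of the points.

The closest earlier work is the following.

- Schwertner and Sobral [21] made the dimension dependence explicit for interpolation models. Chaudhry and Scheinberg [7] sharpened the linear case, and Chen, Hare, and Roberts [8] treated underdetermined models. Weighted regression is analyzed in [3].
- Combining Lagrange polynomial bounds with a Markov type inequality is a known technique; see [20] and, for particular least squares designs, [17, Lemma J.6]. Our Theorem 3.1 is of this kind. What is new there is the optimality of its coefficients, proved in Theorem 3.2.
- Cao, Wen, and Yuan [4] obtained sharp bounds for linear interpolation on a given set, by treating the worst case error as an optimization problem. Our formula is approximate, but it is explicit and covers regression of every degree.
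- The proof of the formula glues Taylor polynomials with partitions of unity, as in Whitney's extension theorem; see [5, 15] for quantitative versions. Summing over scales follows the tree estimates for transportation cost [6]. The telescoping of logarithms of local mass comes from [12, 16].

Section 2 constructs the extremal sample sets and compares Λ with the conditioning of the regression matrix. Section 3 contains the error bounds. Section 4 gives sets on which regression is more accurate, by a power of $n$, than interpolation on any subset. Section 5 records what carries over to underdetermined models.

### 1.1. Basic facts and notation

We write $\|\cdot\|$ for the Euclidean norm, $B(\Delta)$ for the closed ball of radius Δ about the origin, and $B=B(1)$. The space of polynomials of degree at most $d\ge1$ on $\mathbb R^n$ is $\mathcal P$. Its dimension is $q_1=q+1$, and $\|P\|_B=\max_B|P|$. The letter $C$ denotes positive constants that depend only on $d$.

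For a symmetric tensor $A$ of order $l$, let $\|A\|=\max_{\|v\|=1}|\langle A,v^{\otimes l}\rangle|$. By a theorem of Banach [2], this equals the norm of $A$ as a multilinear form. The dual norm on symmetric tensors is denoted by $\|\cdot\|_*$. For $l=0,1,2$ it is the absolute value, the Euclidean norm, and the nuclear norm.

Functions $f$ are $d$ times continuously differentiable near the ball under consideration, and $\gamma(f)$ is the Lipschitz constant of $D^df$ on that ball. The Taylor polynomial of degree $d$ at $a$ is denoted by $f_a$. For $a$ and $z$ in the ball,
$$
\|D^l(f-f_a)(z)\|\le\gamma(f)\frac{\|z-a\|^{d+1-l}}{(d+1-l)!},\qquad 0\le l\le d. \tag{1}
$$

Let $T_d$ be the Chebyshev polynomial of degree $d$. We use V. Markov's inequality on the ball, which Skalyga extended to all real normed spaces (see [13]):
$$
\|D^jP(x)\|\le T_d^{(j)}(1)\,\|P\|_B,\qquad P\in\mathcal P,\ x\in B. \tag{2}
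$$
Here $T_d'(1)=d^2$ and $T_2''(1)=4$.

## 2. Least squares regression and poisedness

Let $Y=\{y^0,\dots,y^p\}\subset B$, let $p_1=p+1\ge q_1$, and put $\|f\|_Y^2=p_1^{-1}\sum_if(y^i)^2$. The set $Y$ is *poised* if $\|\cdot\|_Y$ is a norm on $\mathcal P$. The regression model $m$ of $f$ is then the minimizer of $\|f-m\|_Y$ over $\mathcal P$.

Given a basis $\phi$, let $M(\phi,Y)$ be the matrix with rows $\phi(y^i)^\top$, and let $U\Sigma V^\top$ be its reduced singular value decomposition. As in [10],
$$
m(x)=\sum_{i=0}^pf(y^i)\lambda_i(x),\qquad \lambda(x)=U\Sigma^{-1}V^\top\phi(x). \tag{3}
$$
The $\lambda_i$ are the Lagrange regression polynomials. Put $\Lambda(Y)=\max_B\|\lambda(x)\|$. The set is *Λ–poised* if $\Lambda(Y)\le\Lambda$. For $B(\Delta)$, the definition is applied to $Y/\Delta$.

The vector $\lambda(x)$ lies in the range of $M(\phi,Y)$, and (3) reproduces polynomials. Writing $v(Q)$ for the coefficient vector of $Q$ in the basis $\phi$, we therefore have
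$$
\sqrt{p_1}\,\Lambda(Y)=\max_{Q\in\mathcal P\setminus\{0\}}\frac{\|Q\|_B}{\|Q\|_Y},\qquad
\sqrt{p_1}\,\|\Sigma^{-1}\|=\max_{Q\in\mathcal P\setminus\{0\}}\frac{\|v(Q)\|}{\|Q\|_Y}. \tag{4}
$$

### 2.1. Sample sets near the zeros of a polynomial

We now construct sets for which a prescribed polynomial nearly attains both maxima in (4). Throughout this subsection $n\ge3$.

**Definition 2.1.** *A polynomial $P\in\mathcal P$ is admissible, with radius $\rho\in(0,1]$, if:*

*(i) $t\mapsto P(te_n)$ has $d$ simple roots in $(-1,1)$;*

*(ii) $P$ vanishes at the points*
$$
u_k=\rho\Big(\cos\frac{k\pi}{d+1}\,e_1+\sin\frac{k\pi}{d+1}\,e_2\Big),\qquad k=0,\dots,2d+1,
$$
*and takes both signs in every neighborhood, relative to $B$, of each of them.*

On the circle through these points, any $R\in\mathcal P$ is a trigonometric polynomial of degree at most $d$. Hence
$$
\sum_k(-1)^kR(u_k)=0. \tag{5}
$$

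**Example 2.1.** Write $x=(x',x_n)$. For odd $d$, let $P_0(x)=T_d(x_n)$. For even $d$, choose a root $\xi\in(0,1)$ of the even polynomial $T_d$ and let
$$
P_0(x)=T_d\Big(\sqrt{x_n^2+\xi^2\|x'\|^2}\Big).
$$
In both cases $P_0\in\mathcal P$, $\|P_0\|_B=1$, and $P_0(te_n)=T_d(t)$. Moreover, $P_0$ is admissible with $\rho=1$. For even $d$, the sign change occurs because the square root equals ξ at $u_k$, decreases toward the origin, and increases along the unit sphere toward $e_n$.

The next lemma allows repeated points. For a poised list, the quantities in (3) and (4) depend continuously on the points. In each application the repeated points can therefore be separated within $B$, keeping one copy of each point of $E$ and changing none of the limits.

**Lemma 2.1.** *Let $P$ be admissible, let $E\subset B$ be finite, and let $0<h_p\to0$. If $E\neq\emptyset$, assume that $p\,h_p^2\to\infty$. For all large $p$ there is a poised list $Y_p$ of $p_1$ points of $B$, containing $E$, such that as $p\to\infty$:*

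*(a) for every norm $|\cdot|$ on $\mathcal P$, we have $h_p\max_{Q\ne0}|Q|/\|Q\|_{Y_p}\to|P|$;*

*(b) if $f$ is continuous on $B$ and $f(u_k)=(-1)^k$ for all $k$, its regression models satisfy $h_pm\to P$.*

**Proof:** In this proof, implied constants may depend on $n$, $P$, and the norm. We write $h=h_p$.

Suppose that $Q\in\mathcal P$ vanishes at all zeros of $P$ in $B$. By (i), $P$ has a nonzero $x_n^d$ term, so $Q-\tau P$ has no such term for some scalar τ. For every small $x'$, the polynomial $P(x',\cdot)$ has $d$ distinct roots giving points of $B$. Thus $(Q-\tau P)(x',\cdot)\equiv0$ for all small $x'$, and $Q=\tau P$. Since $\mathcal P$ is finite dimensional, there is a finite set $Z\subset B$ of zeros of $P$ on which only the multiples of $P$ vanish.

By (ii), for large $p$ there are points $u_k'\in B$ with $P(u_k')=(-1)^kh$ and $u_k'\to u_k$. Put
$$
\epsilon=\max\{p^{-1/2},\ h,\ \max_k\|u_k'-u_k\|\},
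$$
so that $\epsilon\to0$. Let $Y_p$ contain $\lfloor(1-\epsilon)p_1/(2d+2)\rfloor$ copies of each $u_k'$ and one copy of each point of $E$. Distribute the remaining places as evenly as possible over $Z$. The $u_k'$ then occupy a fraction $w\to1$ of the list. For large $p$, each point of $Z$ occupies a fraction at least $\epsilon/(2|Z|)$.

Let $\|Q\|_{Y_p}\le1$, and write $Q=tP/h+R$ with $R$ in a fixed complement of the span of $P$. On $Z$ we have $Q=R$, and $\max_Z|R|$ is a norm on that complement. Hence $R=\mathcal O(\epsilon^{-1/2})$ in any norm. By (5),
$$
\frac1{2d+2}\sum_k(-1)^kQ(u_k')=t+\frac1{2d+2}\sum_k(-1)^k\big(R(u_k')-R(u_k)\big)=t+\mathcal O(\epsilon^{1/2}).
$$
By the Cauchy–Schwarz inequality, the left side has absolute value at most $w^{-1/2}$. So $|t|\le1+o(1)$ and, uniformly in $Q$,
$$
h|Q|\le|t|\,|P|+\mathcal O(h\epsilon^{-1/2})\le|P|+o(1).
$$
In particular, $Y_p$ is poised. The assumption on $E$ gives $\|P/h\|_{Y_p}\to1$, which completes the proof of (a).

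In (b), the function $f-P/h$ tends to zero at the $u_k'$, is bounded on $Z$, and is $\mathcal O(1/h)$ on $E$. Thus $\|f-P/h\|_{Y_p}\to0$. Regression is an orthogonal projection, so $\|m-P/h\|_{Y_p}\to0$ as well. Now (a) gives $|hm-P|\to0$. ∎

### 2.2. Λ–poisedness and the conditioning of $M(\phi,Y)$

The natural basis $\bar\phi$ consists of the monomials $x^\alpha/\alpha!$ with $|\alpha|\le d$.

**Theorem 2.1.** *For the natural basis and every poised $Y\subset B$,*
$$
e^{-1/2}\Lambda(Y)\le\|\Sigma^{-1}\|\le\theta\,\Lambda(Y),
$$
*where $\theta=Cn^{(d-1)/2}$. For $d=2$ one may take $\theta=\sqrt{16n+1}$.*

**Proof:** On $B$ we have $\|\bar\phi(x)\|^2\le\sum_\alpha x^{2\alpha}/\alpha!\le e$. With (3), this gives the first inequality.

If $v$ is a unit right singular vector for the smallest singular value, then $\|\lambda(x)\|\ge\|\Sigma^{-1}\|\,|v^\top\bar\phi(x)|$. As in [10], it therefore suffices to show that $\|v(P)\|\le\theta$ whenever $\|P\|_B\le1$. The coefficients of $P$ are the numbers $\partial^\alpha P(0)$. For $j\ge1$, inequality (2) gives
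$$
\sum_{|\alpha|=j}|\partial^\alpha P(0)|^2\le\sum_{i_1,\dots,i_{j-1}}\|\nabla\partial_{i_1}\cdots\partial_{i_{j-1}}P(0)\|^2\le Cn^{j-1}.
$$
Summing over $j$ proves the general bound.

For $d=2$, write $P(x)=c+g^\top x+\frac12x^\top Hx$. Let $\nu_i$ be the eigenvalues of $H$, and let $g_i$ be the coordinates of $g$ in an orthonormal eigenbasis. Evaluation at the origin, and at plus and minus each eigenvector, gives $|c|\le1$ and $|c+\nu_i/2|+|g_i|\le1$. Hence $|g_i|\le1$ and
$$
\nu_i^2+g_i^2\le4(2-|g_i|)^2+g_i^2\le16.
$$
Thus $\|v(P)\|^2\le c^2+\|g\|^2+\|H\|_F^2\le1+16n$. ∎

The order $n^{(d-1)/2}$ is known for the largest ratio of the Frobenius norm to the spectral norm of a symmetric tensor [14]. Lemma 2.1 transfers the standard random sign argument from polynomials to sample sets.

**Theorem 2.2.** *For $d=2$ and $n\ge3$, the constant $\sqrt{16n+1}$ in Theorem 2.1 cannot be reduced.*

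*For any $d$ and $n$, suppose that a basis $\phi$ and constants $\theta_\pm>0$ satisfy $\theta_-\Lambda(Y)\le\|\Sigma^{-1}\|\le\theta_+\Lambda(Y)$ for all poised $Y\subset B$. Then $\theta_+/\theta_-\ge C^{-1}n^{(d-1)/2}$.*

**Proof:** By (4) and Lemma 2.1(a), for each admissible $P$ there are sets along which
$$
\|\Sigma^{-1}\|/\Lambda(Y)\to\|v(P)\|/\|P\|_B.
$$
The polynomial $2\|x\|^2-1$ is admissible with $\rho=1/\sqrt2$. In the natural basis it gives the limit $\sqrt{16n+1}$.

For the second statement, we may assume $n\ge d+3$, since $\theta_+\ge\theta_-$. Let $Q$ be a form of degree $d$ in $x_3,\dots,x_{n-1}$. Then $P_0+tQ$ is admissible for every $t$. Letting $t\to\infty$ gives
$$
\theta_-\|Q\|_B\le\|v(Q)\|\le\theta_+\|Q\|_B.
$$

Take $Q=\sum_S\pm x^S$ with independent uniform signs, where $x^S$ ranges over the squarefree monomials of degree $d$ in those variables. Since $\sum_S(x^S)^2\le1$ on $B$, Hoeffding's inequality gives $\Pr(|Q(x)|>t)\le2e^{-t^2/2}$ for each $x\in B$.

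The ball has a $1/(2d^2)$-net with at most $(1+4d^2)^n$ points. By (2), $\|Q\|_B$ is at most twice the maximum of $|Q|$ on this net. A union bound gives $\mathbb E\|Q\|_B^2\le Cn$. As $\|x^S\|_B^2=d^{-d}$, we conclude that
$$
\theta_-^2d^{-d}\binom{n-3}{d}\le\sum_S\|v(x^S)\|^2=\mathbb E\|v(Q)\|^2\le C\theta_+^2n.\qquad∎
$$

**Remark 2.1.** In [10], $B$ is the smallest ball containing $Y$. Theorem 2.2 remains true under this restriction, by taking $E=\{0,e_1,-e_1\}$ in Lemma 2.1. The preprint version of [10] states $\theta\le2\sqrt{q_1}$ for $d=2$, which by Theorem 2.2 fails for $n=3,4$. Our table quotes the corrected value from [11].

## 3. Error bounds for least squares regression

For a poised $Y\subset B$, a point $x\in B$, and $0\le j\le d$, the worst case errors are
$$
\kappa_j(Y,x)=\sup_{\gamma(f)\le1}\|D^j(m-f)(x)\|,\qquad \kappa_j(Y)=\sup_{x\in B}\kappa_j(Y,x).
$$
Bounds on $B(\Delta)$ follow by rescaling, which introduces the factor $\gamma(f)\Delta^{d+1-j}$.

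### 3.1. Bounds in terms of Λ

**Theorem 3.1.** *Let $Y$ be Λ–poised in $B(\Delta)$, and let $D^df$ be Lipschitz continuous there with constant γ. For $x\in B(\Delta)$ and $0\le j\le d$,*
$$
\|D^j(m-f)(x)\|\le\left(\frac{T_d^{(j)}(1)}{(d+1)!}\sqrt{p_1}\,\Lambda+\frac1{(d+1-j)!}\right)\gamma\Delta^{d+1-j}.
$$

**Proof:** Let $\Delta=1$. We have $m-f_0=\sum_i(f-f_0)(y^i)\lambda_i$. By (1) and the Cauchy–Schwarz inequality, $\|m-f_0\|_B\le\gamma\sqrt{p_1}\Lambda/(d+1)!$. Apply (2) to $m-f_0$ and (1) to $f-f_0$. ∎

Taylor's, the Cauchy–Schwarz, and Markov's inequalities can all be asymptotically tight at once in this proof.

**Theorem 3.2.** *Fix $n\ge3$, $0\le j\le d$, and $\Lambda>0$. Then*
$$
\lim_{p\to\infty}\ \sup_Y\frac{\kappa_j(Y)}{\sqrt{p_1}\,\Lambda}=\frac{T_d^{(j)}(1)}{(d+1)!},
$$
*where the supremum is over the Λ–poised sets of $p_1$ points in $B$.*

*There are also poised sets containing $0$ and $\pm e_1$ along which $\sqrt{p_1}\Lambda(Y)\to\infty$ and $\kappa_j(Y)/(\sqrt{p_1}\Lambda(Y))$ tends to the same limit.*

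**Proof:** Theorem 3.1 gives the upper bounds. For the lower bounds, take
$$
f(x)=\operatorname{Re}(x_1+\mathrm ix_2)^{d+1}.
$$
Its derivative of order $d+1$ along $v$ is $(d+1)!\operatorname{Re}(v_1+\mathrm iv_2)^{d+1}$, so $\gamma(f)=(d+1)!$. Also, $f(u_k)=(-1)^k$ when $\rho=1$.

Apply Lemma 2.1 to $P_0$. Part (a) and (4) give $h_p\sqrt{p_1}\Lambda(Y_p)\to1$. Part (b) gives
$$
h_p\,\partial_n^j(m-f)(e_n)\to\partial_n^jP_0(e_n)=T_d^{(j)}(1).
$$
Therefore $\liminf h_p\kappa_j(Y_p)\ge T_d^{(j)}(1)/(d+1)!$.

For the first statement, take $E=\emptyset$ and $h_p=1/(\sqrt{p_1}\Lambda')$ with $0<\Lambda'<\Lambda$. Then $Y_p$ is Λ–poised for large $p$, and we let $\Lambda'\uparrow\Lambda$. For the second, take $E=\{0,e_1,-e_1\}$ and $h_p=p^{-1/4}$. ∎

The second statement covers the normalizations of [10]. It shows that the coefficient cannot be lowered even at the price of an additive constant depending on $n$.

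### 3.2. A two-sided bound for every poised set

Further progress requires more information about $Y$ than $p_1$ and Λ. It is convenient to work with general error functionals.

Let $X\subset B$ have $N\ge2$ points, with minimum distance σ. An *exact functional on $X$* is a linear combination μ of values and partial derivatives of order at most $d$, taken at points of $X$, that vanishes on $\mathcal P$. Its worst case value is $\|\mu\|=\sup_{\gamma(f)\le1}|\mu(f)|$.

Put $L=2+\log N$, and let $J$ be the least integer with $2^{-J}L<\sigma/2$. Note that $J\ge2$. For $a\in X$ and $k\ge1$, let
$$
\omega_{k,a}(z)=\exp\Big(-\sqrt{1+4^k\|z-a\|^2}\Big),\qquad S_k=\sum_{a\in X}\omega_{k,a}.
$$
Define
$$
\psi_{0,a}=\frac1N,\qquad \psi_{k,a}=\frac{\omega_{k,a}}{S_k}\quad(0<k<J),\qquad \psi_{J,a}=\mathbf 1_{\{\|z-a\|<\sigma/2\}}.
$$
For each $k$, these functions form a smooth partition of unity on the open set $\{\operatorname{dist}(z,X)<\sigma/2\}$.

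**Definition 3.1.** *The localized moments of μ are the symmetric tensors*
$$
M^l_{k,a,b}=\mu\big(z\mapsto\psi_{k,a}(z)\,\psi_{k-1,b}(z)\,(z-a)^{\otimes l}\big),
$$
*where μ acts entrywise. The moment sum of μ is*
$$
W(\mu)=\sum_{k=1}^J\ \sum_{a,b\in X}\ \sum_{l=0}^d\frac{\|a-b\|^{d+1-l}}{l!\,(d+1-l)!}\,\|M^l_{k,a,b}\|_*.
$$

The norm is taken after the contributions of nearby points have been added. This is how $W$ detects cancellation.

**Theorem 3.3.** *Every exact functional on $X$ satisfies*
$$
\|\mu\|\le W(\mu)\le CL^{d+1}\|\mu\|.
$$

**Proof:** For the first inequality, let $F_k=\sum_a\psi_{k,a}f_a$. Since $F_0\in\mathcal P$, we have $\mu(F_0)=0$. Since $F_J=f_a$ near each $a\in X$, we have $\mu(F_J)=\mu(f)$. Near $X$,
$$
F_k-F_{k-1}=\sum_{a,b}\psi_{k,a}\psi_{k-1,b}\,(f_a-f_b).
$$
Expanding the polynomial $f_a-f_b$ about $a$ and summing over $k$ gives
$$
\mu(f)=\sum_{k,a,b,l}\frac1{l!}\big\langle D^l(f-f_b)(a),\,M^l_{k,a,b}\big\rangle.
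$$
By (1), $|\mu(f)|\le\gamma(f)W(\mu)$.

For the second inequality, we construct a smooth $g$ with $\mu(g)=W(\mu)$ and $\gamma(g)\le CL^{d+1}$.

*Step 1: the function.* Choose symmetric tensors $A^l_{k,a,b}$ of norm at most one with $\langle A^l_{k,a,b},M^l_{k,a,b}\rangle=\|M^l_{k,a,b}\|_*$. Define the polynomials
$$
G_{k,a,b}(z)=\sum_{l=0}^d\frac{\|a-b\|^{d+1-l}}{l!\,(d+1-l)!}\big\langle A^l_{k,a,b},(z-a)^{\otimes l}\big\rangle.
$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,e^{-2}]$ and $1$ on $[1/3,\infty)$. Let
$$
g=\sum_{k=1}^Jg_k,\qquad g_k=\chi(S_k)\sum_{a,b}\psi_{k,a}\psi_{k-1,b}\,G_{k,a,b}.
$$
If $S_k(z)\ge e^{-2}$, then some $\omega_{k,a}(z)$ is at least $e^{-L}$, and so
$$
\operatorname{dist}(z,X)\le2^{-k}L. \tag{6}
$$
By the choice of $J$, the functions $\psi_{J,a}$ are locally constant near the support of $\chi(S_J)$. Hence $g$ is smooth on $\mathbb R^n$. On $X$ we have $S_k\ge e^{-1}>1/3$, so every cutoff equals one near $X$. It follows that $\mu(g)=W(\mu)$.

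*Step 2: one scale.* Fix $z\in B$ and a unit direction. A superscript $(r)$ denotes the $r$-th derivative at $z$ in that direction, with $r\le d+1$. Put
$$
t_{k,a}=2^k\|z-a\|,\qquad \eta_k=\sum_a\psi_{k,a}(z)\big(t_{k,a}+t_{k,a}^{d+1}\big).
$$
If $S_k(z)<e^{-2}$, then $g_k$ vanishes near $z$. Suppose that $S_k(z)\ge e^{-2}$.

On a line parametrized by arc length, $\sqrt{1+\|\cdot\|^2}$ has the form $\sqrt{\beta^2+s^2}$ with $\beta\ge1$. Its derivatives of orders $1,\dots,d+1$ are therefore bounded by $C$. The chain rule gives $|\omega_{k,a}^{(r)}|\le C2^{kr}\omega_{k,a}$, and hence $|S_k^{(r)}|\le C2^{kr}S_k$. By the quotient and chain rules,
$$
|\psi_{k,a}^{(r)}|\le C2^{kr}\psi_{k,a},\qquad |(\chi\circ S_k)^{(r)}|\le C2^{kr}.
$$
The second estimate uses that $\chi'$ vanishes above $1/3$. The first is trivial at levels $0$ and $J$.

Since $\|a-b\|\le2^{-k}(t_{k,a}+2t_{k-1,b})$, we have
$$
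|G_{k,a,b}^{(r)}|\le C\big(2^{-k}(t_{k,a}+t_{k-1,b})\big)^{d+1-r}\quad(r\le d),\qquad G_{k,a,b}^{(d+1)}=0.
$$
The powers of $2^k$ cancel in Leibniz's rule, leaving
$$
|g_k^{(d+1)}|\le C\sum_{a,b}\psi_{k,a}\psi_{k-1,b}\sum_{i=1}^{d+1}(t_{k,a}+t_{k-1,b})^i\le C(\eta_k+\eta_{k-1}). \tag{7}
$$
There is no term with $i=0$, which will make the sum over $k$ independent of $J$.

*Step 3: all scales.* The numbers $S_k(z)$ are nonincreasing in $k$. So the indices $k\le J$ with $S_k(z)\ge e^{-2}$ form an initial segment $1,\dots,k^*$, which we may assume nonempty. By (7), it suffices to prove that
$$
\sum_{k=0}^{k^*}\eta_k\le CL^{d+1}. \tag{8}
$$
We have $\eta_0\le C$, because $t_{0,a}\le2$. If $k^*=J$, then (6) gives $\eta_J\le2L^{d+1}$. It remains to treat $1\le k\le k'$, where $k'=\min(k^*,J-1)$.

Let $\tilde S_k=\sum_ae^{-t_{k,a}}$ and $\pi_{k,a}=e^{-t_{k,a}}/\tilde S_k$. From $t\le\sqrt{1+t^2}\le t+1$ we get $S_k\le\tilde S_k\le eS_k$ and $\psi_{k,a}\le e\,\pi_{k,a}$. Jensen's inequality gives
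$$
\log\frac{\tilde S_{k-1}}{\tilde S_k}=\log\sum_a\pi_{k,a}e^{t_{k,a}/2}\ge\frac12\sum_a\pi_{k,a}t_{k,a}.
$$
The left side telescopes. Since $\tilde S_0\le N$ and $\tilde S_{k'}\ge e^{-2}$,
$$
\sum_{k=1}^{k'}\sum_a\psi_{k,a}t_{k,a}\le2eL. \tag{9}
$$

Now consider the terms $\psi_{k,a}t_{k,a}^{d+1}$. By (9), those with $t_{k,a}\le2L$ add up to at most $2eL(2L)^d$. For the others, use
$$
\psi_{k,a}t_{k,a}^{d+1}\le e^{2-t_{k,a}}t_{k,a}^{d+1}\le Ce^{-t_{k,a}/2}.
$$
For fixed $a$, the number $t_{k,a}$ doubles with $k$. These terms therefore add up to at most $C\sum_{i\ge0}e^{-2^iL}\le C/N$. Summing over $a$ proves (8).

The point $z$ and the direction were arbitrary, so $\|D^{d+1}g\|\le CL^{d+1}$ on $B$. Thus $W(\mu)=\mu(g)\le CL^{d+1}\|\mu\|$. ∎

To apply this to regression, fix $x\in B$ and take $X=Y\cup\{x\}$. With $\partial_v$ the derivative along $v$, define
$$
\mu_{x,v,j}(f)=\sum_{i=0}^p\partial_v^j\lambda_i(x)\,f(y^i)-\partial_v^jf(x),\qquad
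\Gamma_j(Y,x)=\max_{\|v\|=1}W(\mu_{x,v,j}).
$$

**Theorem 3.4.** *Let $n\ge1$, let $Y\subset B$ be poised, and let $x\in B$ and $0\le j\le d$. If $D^df$ is Lipschitz continuous on $B$ with constant γ, then*
$$
\|D^j(m-f)(x)\|\le\gamma\,\Gamma_j(Y,x).
$$
*Moreover, with $C$ depending only on $d$,*
$$
\kappa_j(Y,x)\le\Gamma_j(Y,x)\le C(\log p_1)^{d+1}\kappa_j(Y,x).
$$

**Proof:** By (3), $\mu_{x,v,j}(f)=\partial_v^j(m-f)(x)$. This functional is exact, and $\kappa_j(Y,x)=\max_{\|v\|=1}\|\mu_{x,v,j}\|$. Apply Theorem 3.3 with $N\le p_1+1$. ∎

Thus no valid Taylor-like bound for this class of functions can improve on $\Gamma_j$, on any set, by more than the logarithmic factor. For poised sets of bounded cardinality, uniform boundedness of the $\Gamma_j$ is necessary and sufficient for uniform Taylor-like bounds. We do not claim that the exponent $d+1$ is optimal.

**Remark 3.1.** For $d\le2$, each $W(\mu_{x,v,j})$ is a sum of $\mathcal O(Jp_1^2)$ nuclear norms of explicit matrices of size at most $n\times n$. For $j=1$, these matrices are linear in $v$. Then $\Gamma_1(Y,x)$ is the maximum of a bilinear form over pairs of orthogonal matrices, which semidefinite programming approximates within an absolute constant [18]. We make no such claim for the maximization over $x$, or over $v$ when $j\ge2$.

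## 4. Regression compared with interpolation

Section 4 of [10] asks how regression on $Y$ compares with interpolation on the best subset of $Y$, and studies the question numerically. The following sets give a provable separation. They also show how much Theorem 3.4 can gain over the earlier bounds.

Let $d=2$ and $0<s\le1/4$. Consider the following variant of the Box–Behnken design, with two step lengths:
$$
Y_s=\{0\}\cup\{\tau e_i/2+\tau'se_k:\ i\ne k,\ \tau,\tau'=\pm1\}.
$$
It has $4n(n-1)+1<8q_1$ points. Let $\bar x=(1,\dots,1)^\top/\sqrt n$.

**Theorem 4.1.** *For $n\ge7$, the set $Y_s$ is poised, and for $j=0,1,2$:*

*(a) $\sqrt{p_1}\Lambda(Y_s)\ge\|\lambda(\bar x)\|_1\ge(n-1)/s$;*

*(b) $\kappa_j(Y_s)\le C(\sqrt n+ns^2)$;*

*(c) every poised subset $I\subset Y_s$ of $q_1$ points satisfies $\kappa_j(I)\ge C^{-1}ns$.*

**Proof:** Let $\mathcal P'$ be the span of $1$, the $x_i$, and the $x_i^2$. By the sign symmetries of $Y_s$, the monomials $x_ix_k$, $i<k$, are orthogonal on $Y_s$ to each other and to $\mathcal P'$. Each has sum of squares $2s^2$. For $P'=\sum_i(b_ix_i+a_ix_i^2)$,
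$$
\sum_{y\in Y_s}P'(y)^2=(n-1)(1+4s^2)\|b\|^2+4\sum_{i\ne k}\Big(\frac{a_i}4+s^2a_k\Big)^2\ge C^{-1}n(\|a\|^2+\|b\|^2). \tag{10}
$$
The last step uses the triangle inequality and $s^2\le1/16$. Since $0\in Y_s$, the set is poised.

(a) The polynomial $\sum_{i<k}x_ix_k$ equals $(n-1)/2$ at $\bar x$ and has absolute value at most $s/2$ on $Y_s$. Apply (3) to it.

(b) Let $\gamma(f)\le1$ and $r=f-f_0$, so that $|r|\le1/6$ and $\|\nabla r\|\le1/2$ on $B$. Then $m-f_0=P'+P''$, where $P'$ and $P''$ are the projections of $r$ onto $\mathcal P'$ and onto the span of the mixed monomials.

All nonzero points of $Y_s$ have the same norm, so some element of $\mathcal P'$ restricts to the indicator of the origin. Hence $P'(0)=r(0)=0$. The left side of (10) is at most $\sum_yr(y)^2\le n^2$, and so $\|P'\|_B\le\|a\|+\|b\|\le C\sqrt n$.

The other projection is
$$
P''(x)=\frac1{4s}\sum_{i,\tau}\tau x_i\sum_{k\ne i}x_k\big[r(\tau e_i/2+se_k)-r(\tau e_i/2-se_k)\big].
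$$
By (1), the bracket differs from $2s\,\partial_kr(\tau e_i/2)$ by at most $s^3/3$. For $x\in B$, the inner sum therefore has absolute value at most $s+\sqrt n\,s^3/3$. This gives $\|P''\|_B\le\sqrt n/2+ns^2/6$. Now (1) and (2) prove (b).

(c) For each pair $\{i,k\}$, the set $I$ contains a point with support $\{i,k\}$, since otherwise $x_ix_k$ would vanish on $I$. Call the pair *simple* if there is exactly one such point. As $q_1=\binom n2+2n+1$, at most $2n+1$ pairs are not simple.

Put $a_{i,\tau,k}=\tau\tau'$ if $\tau e_i/2+\tau'se_k$ is the point of $I$ belonging to a simple pair, and $a_{i,\tau,k}=0$ otherwise. Let β be a smooth radial function with a fixed profile, equal to one on $B(1/4)$ and supported in $B(1/3)$. Define
$$
f(x)=\sum_{i,\tau}\beta(x-\tau e_i/2)\sum_{k\ne i}a_{i,\tau,k}\,x_k^2.
$$
The supports are disjoint and the quadratic forms have norm at most one, so $\gamma(f)\le C$. Direct evaluation shows that the interpolant of $f$ on $I$ is
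$$
m(x)=2s\sum_{\{i,k\}\text{ simple}}x_ix_k.
$$
Hence $m(\bar x)\ge s(n-5-2/n)\ge ns/5$. The first and second derivatives of $m$ at $\bar x$ along $\bar x$ both equal $2m(\bar x)$. Since $f$ vanishes near $\bar x$, (c) follows. ∎

Take $s=n^{-1/4}/4$. By (a), the bounds of [10] are then of order at least $n^{9/4}$, and those of Theorem 3.1 are of order at least $n^{5/4}$. The bound $\frac16\sum_i|\lambda_i(\bar x)|\,\|y^i-\bar x\|^3$, of the type in [9, 19], is also of order at least $n^{5/4}$, because $\|y^i-\bar x\|\ge1/4$.

In contrast, (b) shows that the bound of Theorem 3.4 is $\mathcal O(\sqrt n\log^3n)$. The worst case error of regression is $\mathcal O(\sqrt n)$, while that of interpolation on any poised subset of $q_1$ points is at least $C^{-1}n^{3/4}$.

## 5. Underdetermined interpolation

Suppose that $1\le p<q$ and that $M(\bar\phi,Y)$ has full row rank. The minimum norm Lagrange polynomials are again given by (3); see [10, Lemma 5.2]. The proof of Theorem 2.1 uses nothing else about $Y$. Its constants therefore also replace those of [10, Theorem 5.2], although we do not claim that they are optimal in this case.

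Theorem 3.3 applies as well. Quadratic interpolants with minimum Frobenius norm Hessian, when uniquely defined for all data, are linear in the data and reproduce affine functions. Their value and gradient errors are thus exact functionals with $d=1$. For functions with Lipschitz gradient, $W$ determines the worst cases of these errors within a factor $C\log^2p_1$.

The minimum norm models of [10] need not reproduce polynomials. Their error functionals split as $\mu(f)=\mu(f_0)+\mu(f-f_0)$. The first term is an explicit linear function of the Taylor coefficients at the origin. The second is an exact functional on $Y\cup\{0,x\}$, whose worst case Theorem 3.3 estimates from both sides.
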